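\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}

\title{\bf Root-$n$ Consistency of Energy Balancing:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a weighted causal comparison depends on the imbalance that the weights leave behind and on how unequal the weights are. Energy balancing minimizes only the former. Huling and Mak state that it balances covariate distributions in the limit and estimates the average treatment effect at the root-$n$ rate. We prove the first statement at full strength in a few lines. The second needs a correction. Its assumption on the largest weight, read literally, forces the covariates to be constant. If that assumption is required only eventually, or is imposed as a constraint, the statement is false. We give a short proof of the root-$n$ rate with no assumption on the weights, for covariates with a square-integrable density. An additional moment is used only in dimensions two and three. The proof compares the optimal weights with matching along a closed curve, and then shows that nonnegative weights with so little imbalance must be spread out.
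\end{abstract}

\section{Introduction}

Weighting is a standard way to remove measured confounding from an observational study. Good weights make the treatment groups resemble the target population without resting the comparison on a few units. The energy balancing weights (EBWs) of \citet{hm} address the first goal by minimizing an energy distance \citep{sr}. Their objective contains no term for the second. Two theorems support the method. The \emph{balance theorem} (their Theorem 3.1) gives almost sure convergence of the weighted covariate distributions. The main result, the \emph{rate theorem} (their Theorem 3.4), gives mean squared error $O(1/n)$ for the average treatment effect (ATE). We refer throughout to the arXiv version.

Other analyses of kernel balancing control the variance with a penalty on the squared weights \citep{wc,kallus}, and \citet{jh} take this route for the energy distance. Comparison with inverse propensity weights then bounds imbalance and variance together. That argument is short, but it concerns a different estimator. Without a penalty, the sum of squared weights is the main difficulty. The only treatment of it that we know is Lemma A.3 of \citet{hm}, whose proof bounds a double sum below by some of its terms, although the omitted terms need not be nonnegative.

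In this paper we bound the sum of squared weights by the energy distance itself. An elementary inequality shows that energy of order $n^{-1-1/p}$, with $p$ the number of covariates, is small enough. We then obtain this order by placing the units on a closed curve and passing the mass of each to the next available unit. Cyclic symmetry makes these weights exactly unbiased, so only a variance must be computed. No $V$-statistic asymptotics or case analysis of the sizes of the optimal weights is needed.

The ingredients have precedents. Comparison with importance weights, the error decomposition and the bias bound are those of \citet{hm}; see also \citet{mj}. The Hilbert space view of the energy distance is developed by \citet{sej}. Comparing Fourier transforms to bound a distance matrix is familiar from scattered data interpolation \citep{nw}. Weights built from spacings or nearest neighbors appear in \citet{yks}, \citet{ai} and \citet{lpsz}, and ordering along Hilbert's curve in \citet{gc} and \citet{ho}. That nonnegative reweighting can beat the Monte Carlo rate is known in other settings \citep{ll,ldm,hay,nsu}. We use none of these quadrature results.

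Our root-$n$ theorem does not have the same hypotheses as the rate theorem. It drops the bound $Cn^{1/3}$ on the weights and adds a condition on the covariate distribution. Some change is unavoidable. Under the literal reading of that bound, and with tied units weighted equally, we prove the rate theorem in full, but only because it reduces to the case of constant covariates. Under the two readings that give it content, we disprove it.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} states the positive results, Section \ref{sec:cap} examines the bound on the weights, and Section \ref{sec:ext} treats two variants of EBWs. Section \ref{sec:disc} lists what remains open. The longer proofs are in the appendix.

\section{Weighted Estimates and the Energy Distance}\label{sec:prelim}

\subsection{Setup}

Let $(X_i,A_i,Y_i)$, $i\ge1$, be independent copies of $(X,A,Y)$, where $X\in\R^p$ has distribution $F$, the treatment $A$ is binary, and $Y=Y(A)$. Throughout, $\{Y(0),Y(1)\}$ is independent of $A$ given $X$, the probabilities $\pi_a(x)=\Prob(A=a\mid X=x)$ lie in $(0,1)$, and $\E|X|<\infty$, where $|\cdot|$ is the Euclidean norm. Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the mean and variance of $Y(a)$ given $X=x$. The ATE is $\tau=\E\{\mu_1(X)-\mu_0(X)\}$.

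Among the first $n$ units, arm $a$ consists of the $n_a$ units with $A_i=a$. Weights $w$ are measurable functions of $(X_i,A_i)_{i\le n}$. They are \emph{feasible} if they are nonnegative and sum to $n_a$ over arm $a$. Put
\[
u_i=\frac{w_i}{n_{A_i}},\qquad F_{n,a,w}=\sum_{i:A_i=a}u_i\delta_{X_i},\qquad
F_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \widehat\tau_w=\sum_{i=1}^n(2A_i-1)u_iY_i .
\]
On the exponentially unlikely event that an arm is empty, we set the weights, the estimate and the weighted energy distances to zero. Constants $C$ do not depend on $n$ and may change from line to line.

\subsection{Energy distance}

For distributions $G,H$ with finite means, the energy distance is
\[
\En(G,H)=-\iint|x-y|\,d(G-H)(x)\,d(G-H)(y).
\]
Let $\omega(t)=C_p^{-1}|t|^{-p-1}$, where $C_p=\pi^{(p+1)/2}/\Gamma((p+1)/2)$. Then $\int(1-\cos\langle t,x\rangle)\,\omega(t)\,dt=|x|$ \citep[Lemma 1]{sr}. Define $\phi(x)\in L^2(\omega)$ by $\phi(x)(t)=e^{\mathrm{i}\langle t,x\rangle}-1$. With hats denoting characteristic functions, it follows that
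\begin{equation}\label{eq:embed}
\|\phi(x)-\phi(y)\|^2=2|x-y|,\qquad
\En(G,H)=\Big\|\int\phi\,d(G-H)\Big\|^2=\int|\widehat G-\widehat H|^2\omega .
\end{equation}
The native space $\mathcal H$ of the kernel $-|\cdot|$ consists of the functions $g$ for which some finite $C_g$ satisfies
\begin{equation}\label{eq:native}
\Big\{\int g\,d(G-H)\Big\}^2\le C_g\,\En(G,H)
\end{equation}
for all finitely supported $G,H$ \citep[Chapter 10]{wend}. If $g\in C_c^\infty(\R^p)$, Fourier inversion and the Cauchy--Schwarz inequality give \eqref{eq:native} for all $G,H$ with finite means.

\subsection{Error of a weighted estimate}

The rate theorem makes four assumptions on the population. For $a=0,1$:
\begin{itemize}
\item[(A1)] $\mu_a\in\mathcal H$.
\item[(A2)] $\mu_a(X)$ has finite variance.
\item[(A3)] $\sigma_a^2$ is bounded.
\item[(A4)] The following function is square-integrable under $F^{\otimes4}$:
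\[
h_a(x,y,z,v)=\frac{|x-z|}{\pi_a(x)}+\frac{|y-v|}{\pi_a(y)}-\frac{|x-y|}{\pi_a(x)\pi_a(y)}-|v-z| .
\]
\end{itemize}
For feasible weights,
\begin{align*}
\widehat\tau_w-\tau={}&\int(\mu_1-\mu_0)\,d(F_n-F)+\sum_a(2a-1)\int\mu_a\,d(F_{n,a,w}-F_n)\\
&+\sum_i(2A_i-1)u_i\{Y_i-\mu_{A_i}(X_i)\}.
\end{align*}
Given all covariates and treatments, the residuals are independent and centered. Applying (A2), (A1) and (A3) to the three terms in turn gives
\begin{equation}\label{eq:mse}
\E(\widehat\tau_w-\tau)^2\le C\Big\{\frac1n+\sum_a\E\,\En(F_{n,a,w},F_n)+\E\sum_iu_i^2\Big\}.
\end{equation}

\section{Convergence of Energy Balancing Weights}\label{sec:main}

\subsection{Definition}

The EBWs $w^e$ are any feasible minimizer of $\sum_a\En(F_{n,a,w},F_n)$. The problem separates over the arms, and we write $D_{n,a}=\En(F_{n,a,w^e},F_n)$ for the minimum in arm $a$. A minimizer is \emph{equal on ties} if units with the same covariates and treatment have the same weight. Averaging over ties turns any minimizer into one of this kind.

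\subsection{Asymptotic properties}

We begin with the balance theorem, which needs only the standing assumptions.

\begin{thm}\label{thm:balance}
Almost surely, for $a=0,1$, we have $D_{n,a}\to0$, and the distribution function of $F_{n,a,w^e}$ converges to that of $F$ at every continuity point.
\end{thm}

For the rate we must bound the last two terms of \eqref{eq:mse}. The first lemma reduces one to the other.

\begin{lem}\label{lem:spread}
For any feasible weights and any $h>0$,
\[
\sum_{i:A_i=a}u_i^2\le\frac2{n^2}\sum_{i,j=1}^ne^{-|X_i-X_j|/h}+\frac2h\,\En(F_{n,a,w},F_n).
\]
\end{lem}

With a square-integrable density and $h=n^{-1/p}$, the double sum contributes $O(1/n)$ in expectation. The second lemma handles the energy, under the moment condition
\begin{equation}\tag{$M_q$}
\E\Big\{\frac{1+|X|}{\pi_a(X)}\Big\}^q<\infty,\qquad a=0,1 .
\end{equation}

\begin{lem}\label{lem:energy}
Let $0<\theta\le1/p$. If $(M_q)$ holds with $q(1-\theta)>1+\theta$, then $\E D_{n,a}=O(n^{-1-\theta})$.
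\end{lem}

Together these give the root-$n$ rate.

\begin{thm}\label{thm:rate}
Assume \textup{(A1)--(A4)} and one of the following:
\begin{itemize}
\item[\textup{(i)}] $p\ge4$ and $F$ has a square-integrable density;
\item[\textup{(ii)}] $p\in\{2,3\}$, $F$ has a square-integrable density, and $(M_q)$ holds for some $q>(p+1)/(p-1)$;
\item[\textup{(iii)}] $p=1$ and $F$ has no atoms.
\end{itemize}
Then the EBWs satisfy $\E\sum_iu_i^2=O(1/n)$, and
\begin{equation}\label{eq:rate}
\sqrt{\E(\widehat\tau_{w^e}-\tau)^2}=O(n^{-1/2}).
\end{equation}
\end{thm}

Every bounded density is square-integrable. The support may be unbounded and irregular, and the propensity score need be neither continuous nor bounded away from $0$ and $1$. Case (i) has no extra moment condition because (A4) implies $(M_2)$.

\section{The Assumption on the Largest Weight}\label{sec:cap}

The rate theorem asserts \eqref{eq:rate} under (A1)--(A4) and
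\begin{itemize}
\item[(A5)] $\max_iw_i^e\le Cn^{1/3}$, with $C$ independent of $n$.
\end{itemize}
Since the weights are random, this can be read in several ways. We take the literal reading first.

\begin{prop}\label{prop:literal}
Suppose that, for a nonrandom $C$ and each sufficiently large $n$, \textup{(A5)} holds with probability one. Then $F$ is a point mass. If also \textup{(A3)} holds and $w^e$ is equal on ties, then \eqref{eq:rate} holds.
\end{prop}

One could instead require (A5) only from a random sample size onward, or add it to the constraints, as \citet{hm} suggest. Neither is sufficient.

\begin{thm}\label{thm:false}
For every $p\ge2$ there is a population with bounded discrete covariates that satisfies \textup{(A1)--(A4)} and has the following properties.
\begin{itemize}
\item[\textup{(i)}] The EBWs that are equal on ties satisfy $\max_iw_i^e=O(n^{3/10})$ almost surely.
\item[\textup{(ii)}] For every choice of minimizer, $\E(\widehat\tau_{w^e}-\tau)^2\ge n^{-19/20}/100$ for infinitely many $n$. The same is true if \textup{(A5)}, with any fixed $C>0$, is added to the constraints.
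\end{itemize}
\end{thm}

In the example, a small group of controls has no treated counterpart. The optimizer responds by shifting mass toward that group within each of many close pairs of covariate values. Each shift gains very little energy and creates only moderate weights, but together they inflate the variance.

\section{Extensions}\label{sec:ext}

The three-way EBWs of \citet{hm} add $\En(F_{n,0,w},F_{n,1,w})$ to the objective. Penalized EBWs add $\lambda\sum_iu_i^2$ for a fixed $\lambda>0$. Our argument covers both.

\begin{cor}\label{cor:ext}
Theorem \ref{thm:balance} and cases \textup{(i)} and \textup{(ii)} of Theorem \ref{thm:rate} hold for three-way EBWs. Penalized EBWs satisfy \eqref{eq:rate} under \textup{(A1)--(A4)} alone.
\end{cor}

The second statement is a version of the known results for penalized weights \citep{kallus,jh}. It shows that a penalty removes the failure in Theorem \ref{thm:false}.

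\section{Discussion}\label{sec:disc}

Under the conditions of Theorem \ref{thm:rate}, minimizing imbalance also controls variance. For arbitrary covariate distributions it does not, and a bound of order $n^{1/3}$ on the weights is no remedy. We have not settled whether the extra moment is needed for $p=2,3$, or what happens for densities that are not square-integrable when $p\ge2$. The limiting distribution of the unpenalized estimator is also beyond the reach of this argument.

\appendix
\section{Technical Proofs}

\subsection{Theorem \ref{thm:balance}}

\begin{proof}
Averages of i.i.d.\ elements of a separable Hilbert space with integrable norm converge almost surely to their mean \citep[Corollary 7.10]{lt}. Put $r_i=I(A_i=a)/\pi_a(X_i)$. Since $\E(r_i\mid X_i)=1$ and $\|\phi(X)\|=\sqrt{2|X|}$, almost surely
\[
\frac{\sum_{i\le n}r_i\phi(X_i)}{\sum_{i\le n}r_i}\to\E\phi(X),\qquad
\frac1n\sum_{i\le n}\phi(X_i)\to\E\phi(X).
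\]
The choice $u_i=r_i/\sum_jr_j$ is feasible for arm $a$, so \eqref{eq:embed} gives $D_{n,a}\to0$. The triangle inequality then gives $\En(F_{n,a,w^e},F)\to0$. By \eqref{eq:native}, $\int g\,dF_{n,a,w^e}\to\int g\,dF$ for every $g\in C_c^\infty$, which is weak convergence.
\end{proof}

\subsection{Lemma \ref{lem:spread}}

\begin{proof}
The function $e^{-|x|/h}$ is the characteristic function of the Cauchy density
\[
\kappa(t)=C_p^{-1}h^{-1}(h^{-2}+|t|^2)^{-(p+1)/2}\le\omega(t)/h .
\]
Let $G=F_{n,a,w}$. As the weights are nonnegative,
\[
\sum_{i:A_i=a}u_i^2\le\iint e^{-|x-y|/h}\,dG(x)\,dG(y)=\int|\widehat G|^2\kappa
\le2\int|\widehat F_n|^2\kappa+\frac2h\int|\widehat G-\widehat F_n|^2\omega .
\]
The right side is the stated bound.
\end{proof}

\subsection{Lemma \ref{lem:energy}}\label{app:energy}

We first treat bounded points with a common selection probability. Suppose that $N$ points are arranged in a cycle and marked independently with probability $\eta$. Each point sends one unit of mass to the first marked point at or after it. Let $W_i$ be the mass received by point $i$. If nothing is marked, put $W_i=1$ for all $i$.

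\begin{lem}\label{lem:cycle}
Let $0<\theta\le1/p$. Any points $x_1,\dots,x_N\in[-R,R]^p$ can be arranged in a cycle so that
\[
\E\Big\|\sum_i(W_i-1)\phi(x_i)\Big\|^2\le CRN^{1-\theta}\eta^{-1-\theta},
\]
where $C$ depends only on $p$.
\end{lem}

\begin{proof}
Hilbert's curve maps $[0,1]$ onto $[0,1]^p$ and is H\"older continuous of order $1/p$ \citep[see][]{ho}. Rescaling it and running it forward and back gives a $1$-periodic surjection $\gamma:\R\to[-R,R]^p$ with $|\gamma(s)-\gamma(t)|\le cR|s-t|^\theta$ for $|s-t|\le1$, where $c=c(p)$. Number the points so that $x_i=\gamma(t_i)$ with $0\le t_1\le\dots\le t_N<1$, and set $t_{i+N}=t_i+1$ and $x_{i+N}=x_i$.

The $W_i$ sum to $N$ and are identically distributed, so $\E W_i=1$. We must therefore bound the variance of $S=\sum_iW_i\phi(x_i)$. Let $\Delta_i$ be the change in $S$ when $i$ is switched from unmarked to marked. The inequality of \citet{es}, in the form of \citet{steele} and applied to each coordinate, states that
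\[
\E\|S-\E S\|^2\le\eta(1-\eta)\sum_i\E\|\Delta_i\|^2 .
\]
Let $i-K_i$ and $i+L_i$ be the nearest other marks before and after $i$. Marking $i$ diverts $K_i$ units of mass from $i+L_i$ to $i$, so
\[
\|\Delta_i\|^2\le2cR\,K_i^2\,(t_{i+L_i}-t_i)^\theta .
\]
If there is no other mark, then $\Delta_i=\sum_j\{\phi(x_i)-\phi(x_j)\}$, and the same bound holds with $K_i=L_i=N$.

The law of $(K_i,L_i)$ does not depend on $i$, and $\sum_{i=1}^N(t_{i+l}-t_i)=l$ for $1\le l\le N$. By concavity,
\[
\sum_i\E\|\Delta_i\|^2\le2cRN^{1-\theta}\,\E(K_1^2L_1^\theta).
\]
Both $K_1$ and $L_1$ are stochastically dominated by a geometric variable with mean $1/\eta$, whose third moment is at most $6\eta^{-3}$. H\"older's inequality gives $\E(K_1^2L_1^\theta)\le6\eta^{-2-\theta}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Choose $\rho$ with $\beta=\Prob(A=a,\,|X|\le\rho)>0$. Call the first unit of arm $a$ with $|X_i|\le\rho$ the \emph{anchor}. Since $D_{n,a}\le4\sum_i|X_i|$, samples without an anchor contribute at most $4n(1-\beta)^{n-1}\E|X|$ to $\E D_{n,a}$.

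For $j,k\ge1$, let stratum $(j,k)$ consist of the $N_{jk}$ units with
\[
2^{j-1}\le1+|X_i|<2^j,\qquad 2^{k-1}\le1/\pi_a(X_i)<2^k .
\]
Markov's inequality and $(M_q)$ give $\E N_{jk}\le Cn2^{-q(j+k)}$. Mark each unit of arm $a$ in this stratum independently with probability $2^{-k}/\pi_a(X_i)$. Given the covariates alone, all units of the stratum are then marked independently with probability $\eta=2^{-k}$.

If the stratum has a mark, use the weights $W_i/n$ of Lemma \ref{lem:cycle} and put $T_{jk}=\|\sum_i(W_i-1)\phi(X_i)\|$, summing over the stratum. Otherwise give its mass $N_{jk}/n$ to the anchor and put $T_{jk}=N_{jk}\sqrt{2(2^j+\rho)}$. When the anchor exists this is a feasible choice of $u$, so $n\sqrt{D_{n,a}}\le\sum_{j,k}T_{jk}$.

Lemma \ref{lem:cycle} and the inequality $N^2(1-\eta)^N\le N^{1-\theta}\eta^{-1-\theta}$ give
\[
\E(T_{jk}^2\mid X_1,\dots,X_n)\le C\,2^{(1+\theta)(j+k)}N_{jk}^{1-\theta}.
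\]
By the inequalities of Minkowski and Jensen,
\begin{equation}\label{eq:T}
\Big\{\E\Big(\sum_{j,k}T_{jk}\Big)^2\Big\}^{1/2}
\le Cn^{(1-\theta)/2}\sum_{j,k}2^{-(j+k)\{q(1-\theta)-1-\theta\}/2}.
\end{equation}
The series converges by hypothesis.
\end{proof}

\subsection{Theorem \ref{thm:rate}}

\begin{proof}
We first check that (A4) implies $(M_2)$. This is clear if $F$ is a point mass. Otherwise, condition $F$ on a set where $|x|$ and $1/\pi_a(x)$ are bounded, large enough that the resulting law $G$ is not a point mass. Averaging $h_a$ over $y,z,v\sim G$ gives a constant minus $m(x)/\pi_a(x)$, where
\[
m(x)=\int\{1/\pi_a(y)-1\}\,|x-y|\,dG(y).
\]
By Jensen's inequality, $m/\pi_a\in L^2(F)$. The function $m$ is continuous and positive, and $m(x)/|x|$ has a positive limit at infinity. Hence $1+|x|\le Cm(x)$, which gives $(M_2)$.

Lemma \ref{lem:energy} with $q=2$ and $\theta=1/\max(p,4)$ now gives $\E D_{n,a}=o(1/n)$. By \eqref{eq:mse}, it remains to bound the squared weights.

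In cases (i) and (ii), Lemma \ref{lem:energy} applies with $\theta=1/p$. If $f$ is the density of $F$, the density of $X_1-X_2$ is at most $\int f^2$, so $\E e^{-|X_1-X_2|/h}\le Ch^p$. Lemma \ref{lem:spread} with $h=n^{-1/p}$ gives
\[
\E\sum_{i:A_i=a}u_i^2\le\frac2n+Ch^p+\frac Ch\,n^{-1-1/p}=O(1/n).
\]

In case (iii), identify distributions with their distribution functions. Plancherel's theorem turns \eqref{eq:embed} into $\En(G,F_n)=2\int(G-F_n)^2\,dx$. Between consecutive points of arm $a$, the function $F_{n,a,w}$ is constant. The best constant is the average of $F_n$ there, and these averages increase, so they are feasible. Let $r_1<\dots<r_{n_a}$ be the ranks of arm $a$ in the sample, with $r_0=0$ and $r_{n_a+1}=n+1$, and let $g_j=r_{j+1}-r_j$. The unit of rank $r_j$ then has $u_i\le(g_{j-1}+g_j)/n$. Thus
\[
\sum_{i:A_i=a}u_i^2\le\frac4{n^2}\sum_jg_j^2=\frac4{n^2}(n+1+2Q),
\]
where $Q$ counts the nonempty intervals of ranks that miss arm $a$. Given the covariates, an interval $I$ of $l$ units misses arm $a$ with probability at most
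\[
\exp\Big\{-\sum_{i\in I}\pi_a(X_i)\Big\}\le\Big\{\sum_{i\in I}\pi_a(X_i)\Big\}^{-2}\le l^{-3}\sum_{i\in I}\pi_a(X_i)^{-2}.
\]
Each unit lies in at most $l$ intervals of length $l$. Hence $\E Q\le2n\,\E\pi_a(X)^{-2}=O(n)$.
\end{proof}

\subsection{Proposition \ref{prop:literal}}

\begin{proof}
Suppose that the support of $F$ contains $x\ne y$. For $n\ge3$ and $\delta>0$, the following event has positive probability: unit $1$ is treated and within $\delta$ of $x$; the next $\lfloor n/2\rfloor$ units are treated and within $\delta$ of $y$; the rest are controls within $\delta$ of $x$. Moving the mass of the controls to unit $1$ shows that $D_{n,1}\le4\delta$. Apply \eqref{eq:native} to a $g\in C_c^\infty$ equal to $1$ near $x$ and to $0$ near $y$. For small $\delta$ this gives $u_1\ge1/2-\sqrt{4C_g\delta}\ge1/4$. So $w_1^e\ge n/8$, which contradicts (A5) for large $n$.

Thus $F$ is a point mass. Weights that are equal on ties have $D_{n,a}=0$ and $\sum_iu_i^2=1/n_0+1/n_1$. Since $1/n_a\le2/(n_a+1)$ and $\E(n_a+1)^{-1}=O(1/n)$, the rate follows from \eqref{eq:mse}.
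\end{proof}

\subsection{Theorem \ref{thm:false}}

\begin{proof}
It suffices to take $p=2$. Let $Y(0)$ and $Y(1)$ be standard normal and independent of $(X,A)$. Then (A1)--(A3) hold and $\E(\widehat\tau_w-\tau)^2=\E\sum_iu_i^2$.

\medskip\noindent\emph{The population.}
Let $M_1=100$ and $M_{m+1}=M_m^{23}$. Write $M=M_m$, $k=M^{16}$ and $\epsilon=e^{-M}$. Generation $m$ consists of the following atoms, with $1\le j\le k$:
\[
\begin{array}{lcc}
\text{atom}&\text{probability}&\pi_1\\ \hline
b_j=(j\epsilon^2,0)&M^{-17}&1/2\\
c_j=(j\epsilon^2,\epsilon^3)&M^{-19}&1/2\\
s=(0,\epsilon)&M^{-17}&M^{-4}
\end{array}
\]
Its total probability is less than $2/M$. Put all remaining probability at the origin $b_0$, and let $\pi_1=1/2$ wherever it is not yet defined. Each atom of generation $m$ is within $\epsilon$ of the origin and at least $\epsilon^3$ from every other atom. The covariates are bounded and $\E\pi_a(X)^{-4}\le16+\sum_m1/M_m$, so (A4) holds.

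\medskip\noindent\emph{Two properties of the sample.}
Given $n$, choose $m$ with $M_{m-1}^{22}<n\le M_m^{22}$, and let $\ell=\lceil n^{3/10}\rceil$. List the atoms with the origin first and then by generation, each in the order $b_1,c_1,\dots,b_k,c_k,s$. Sort the units accordingly, breaking ties by index. Almost surely, for all large $n$:
\begin{itemize}
\item[(a)] both arms occur at the origin and at every atom of the generations before $m$, and no unit belongs to a generation after $m$;
\item[(b)] every run of $\ell$ consecutive units contains both arms.
\end{itemize}
Indeed, (a) fails somewhere in the $m$th range of $n$ with probability $O(M_{m-1}^{16}e^{-M_{m-1}}+1/M_m)$, which is summable in $m$. The fourth moment bound and the Borel--Cantelli lemma give $\min_{a,\,i\le n}\pi_a(X_i)\ge n^{-1/4}$ eventually. Given such covariates, (b) fails with probability at most $2n\exp(-n^{1/20})$, which is summable in $n$. From now on assume (a) and (b).

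\medskip\noindent\emph{Optimality conditions.}
Fix an arm $a$ and any minimizer, and let $\nu=n(F_{n,a,w^e}-F_n)$. Let $N(x)$ be the number of units at $x$. Call $x$ \emph{available} if one of them is in arm $a$. Then $\nu\{x\}\ge-N(x)$, with equality exactly when $x$ carries no weight. Let $Z=0$ if $s$ is available and $Z=N(s)$ otherwise. By (b), $Z<\ell$.

Write $\approx$ and $\lessapprox$ for equality and inequality up to an error that is uniformly $O(M^{-r})$ for every $r$. Such errors may be multiplied by powers of $n$ and $k$, and the total variation of $\nu$ is at most $2n$.

If $x$ is at distance at least $d$ from the rest of the support of $\nu$, then \eqref{eq:native} for a rescaled bump function gives $\nu\{x\}^2\le Cn^2D_{n,a}/d$. Moving all of generation $m$ to the origin shows that $D_{n,a}\le2\epsilon$. Taking $d=\exp(-3M^{1/23})$, we see that the total variation of $\nu$ on earlier generations is $\approx0$. If $s$ is available, we may leave its mass in place, so $D_{n,a}\le4k\epsilon^2$, and $d=\epsilon/2$ gives $\nu\{s\}\approx0$. Hence $\nu\{s\}\approx-Z$ in all cases.

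Let site $0$ be $\{b_0\}$ and let site $j$ be $\{b_j,c_j\}$ for $1\le j\le k$. A site is available if one of its atoms is. The $\nu$-masses $\nu_j$ of the sites satisfy $\sum_{j=0}^k\nu_j\approx Z$. Define
\[
U(x)=\int|x-y|\,d\nu(y),\qquad V(j)=\sum_{l=0}^k|j-l|\,\nu_l\quad(j\in\mathbb Z).
\]
The derivative of $-\iint|x-y|\,d\nu\,d\nu$ in the direction $\delta_y-\delta_x$ is $2\{U(x)-U(y)\}$. Therefore
\begin{equation}\label{eq:kkt}
U(y)\le U(x)\quad\text{whenever $x$ carries weight and $y$ is available.}
\end{equation}
We also have
\begin{align}
\epsilon^{-2}\{U(x)-U(b_0)\}&\approx V(j)-V(0)\qquad\text{for $x$ in site $j$},\label{eq:hor}\\
\epsilon^{-3}\{U(c_j)-U(b_j)\}&\approx\nu\{b_j\}-\nu\{c_j\}+Z.\label{eq:ver}
\end{align}
Earlier generations contribute $\approx0$ to both, by the triangle inequality. For \eqref{eq:hor}, points of sites $j$ and $l$ are at distance $|j-l|\epsilon^2+O(\epsilon^3)$, and $|x-s|=\epsilon+O(k^2\epsilon^3)$. For \eqref{eq:ver}, the difference $|c_j-y|-|b_j-y|$ is $O(\epsilon^4)$ when $y$ is in another site, and is $-\epsilon^3\{1+O(k^2\epsilon^2)\}$ when $y=s$.

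\medskip\noindent\emph{Proof of (i).}
The second difference of $V$ at $l$ is $2\nu_l$. By (b), the slope of $V$ therefore falls by less than $2\ell$ across a run of unavailable sites. Suppose $\nu_j>0$, so that site $j$ carries weight. If there is a next available site $j'>j$, then \eqref{eq:kkt} and \eqref{eq:hor} give $V(j')\lessapprox V(j)$, so some slope between $j$ and $j'$ is $\lessapprox0$. If there is none, use the final slope $V(k+1)-V(k)\approx Z<\ell$. In both cases $V(j+1)-V(j)\lessapprox3\ell$. Symmetrically, $V(j-1)-V(j)\lessapprox3\ell$. Adding these gives $\nu_j\lessapprox3\ell$, which is trivial when $\nu_j\le0$.

Now let $x,x'$ be the two atoms of a site, with $\nu\{x\}>0$. If $x'$ is available, \eqref{eq:kkt} and \eqref{eq:ver} give $\nu\{x\}-\nu\{x'\}\lessapprox\ell$. If it is not, then $\nu\{x'\}>-\ell$. In both cases $\nu\{x\}\lessapprox4\ell$. So for large $n$, every atom has $\nu\{x\}\le5\ell$.

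If $x$ holds $N_a(x)\ge1$ units of arm $a$, then (b) gives $N(x)\le2\ell N_a(x)$. When these units share their weight equally, each has
\[
w_i^e\le nu_i=\frac{N(x)+\nu\{x\}}{N_a(x)}\le7\ell .
\]

\medskip\noindent\emph{Proof of (ii).}
Take $n=M^{20}$ and $a=1$. The expected counts at $b_j$, $c_j$ and $s$ are $M^3$, $M$ and $M^3$, and the expected number of treated units at $s$ is $1/M$. By Chernoff and union bounds, the following hold together with (a) and (b), with probability tending to one: every $b_j$ and $c_j$ is available, $s$ is not, and
\[
N(b_j)\ge M^3/2,\qquad N(c_j)\le2M,\qquad Z\ge M^3/2 .
\]
If $\nu_0>0$, then \eqref{eq:kkt} and \eqref{eq:hor} give $2\nu_0-Z\approx V(1)-V(0)\lessapprox0$. So in any case $\nu_0\lessapprox Z/2$, and $\sum_{j\ge1}\nu_j\ge0$ for large $m$.

Next, $\nu\{c_j\}-\nu\{b_j\}\ge M^3/3$ for every $j\ge1$. If $b_j$ carries weight, this follows from \eqref{eq:kkt} and \eqref{eq:ver}. Otherwise the left side is at least $N(b_j)-N(c_j)$. Summing over $j$ and adding $\sum_{j\ge1}\nu_j\ge0$ gives $\sum_j\nu\{c_j\}\ge M^{19}/6$. The treated units at the atoms $c_j$ number at most $2M^{17}$, and their $u_i$ sum to at least $1/(6M)$. By the Cauchy--Schwarz inequality,
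\[
\sum_iu_i^2\ge\frac{M^{-19}}{72}=\frac{n^{-19/20}}{72}.
\]
Taking expectations proves the bound.

Finally, on this event and for large $m$, the proof of (i) provides a minimizer that satisfies (A5). Every minimizer under the added constraint is then a minimizer without it, so the same bound applies.
\end{proof}

\subsection{Corollary \ref{cor:ext}}

\begin{proof}
By \eqref{eq:embed}, the three-way objective at $w^e$ is at most $3(D_{n,0}+D_{n,1})$. This bounds both energy distances to $F_n$ of the three-way weights. The proofs of Theorem \ref{thm:balance} and of Theorem \ref{thm:rate}(i) and (ii) use optimality only through such a bound.

For the penalized weights, use the feasible weights of Section \ref{app:energy} with $q=2$ and $\theta=1/\max(p,4)$, and any feasible weights when there is no anchor. Their expected energy is $O(1/n)$. Given the covariates, the mean of $W_i^2I(i\text{ is marked})$ is $\eta\,\E K_i^2\le2/\eta\le4/\pi_a(X_i)$. The extra mass at the anchor is at most $n^{-1}\sum_{j,k}T_{jk}$. With $(M_2)$ and \eqref{eq:T}, these bounds give $\E\sum_iu_i^2=O(1/n)$. The minimum of the penalized objective therefore has expectation $O(1/n)$, and \eqref{eq:mse} applies.
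\end{proof}

\end{document}
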